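\documentclass[12pt]{amsart}
\usepackage{lmodern,amsmath,amssymb,latexsym}
\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Ac{{\mathcal A}}
\def\Bc{{\mathcal B}}
\def\Cc{{\mathcal C}}
\def\Ec{{\mathcal E}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Ic{{\mathcal I}}
\def\Kc{{\mathcal K}}
\def\one{{\mathbf 1}}
\def\He{\operatorname{He}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title[Stable Approximation with Independent Variables]{Critical H\"older
Exponents for Approximation with Independent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maps that replace $m$-dimensional random variables bounded by $1$
with variables independent of a sigma algebra $\Ac$, and that leave
independent variables unchanged. Suppose that $\Ac$ has sets of arbitrarily
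small positive probability and that the inputs include a fair sign
independent of $\Ac$. Then such a map cannot be H\"older for the $L^2$ norm
with an exponent above $1/\sqrt2$, nor above $2/3$ if its error is within a
constant factor of the optimum. Using one auxiliary uniform variable, we
attain both exponents up to a logarithmic factor, for every $\Ac$ and every
$m$. Under the same hypotheses the two critical exponents in $L^p$ are
$1/\sqrt p$ (for $2\le p\le4$) and $2/(p+1)$ (for $2\le p<\infty$).
\end{abstract}
\maketitle

\section{Notation and Preliminaries}

Let $(\Omega,\Fc,\Pr)$ be a probability space with sub sigma algebras
$\Ac\subset\Gc\subset\Fc$. We fix $m\ge1$ and $1\le p<\infty$, the main case
being $p=2$. We write $|x|$ for the Euclidean norm on $\Rr^m$ and $\|X\|$ for
the $L^p$ norm. The set $\Bc$ of inputs consists of the $\Gc$-measurable
$X\colon\Omega\to\Rr^m$ with $|X|\le1$. The closed set
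$\Ic\subset L^p(\Fc;\Rr^m)$ consists of the variables independent of $\Ac$.
The function
$$
d(X)=\inf\{\|X-Y\|\mid Y\in\Ic\}
$$
is $1$-Lipschitz and is at most $1$ on $\Bc$. We use two hypotheses, the first
for constructions and the second for lower bounds.
\begin{itemize}
\item[(U)] There is a variable $U$, uniform on $[0,1]$ and independent of
$\Gc$.
\item[(S)] $\Ac$ contains sets of arbitrarily small positive probability, and
$\Gc$ contains a set of probability $1/2$ that is independent of $\Ac$.
\end{itemize}
Both hold on $[0,1]^3$ with Lebesgue measure, when $\Ac$ is generated by the
first coordinate and $\Gc$ by the first two.

Delbaen and Majumdar \cite{DM} construct a best approximation $Y\in\Ic$ of
$X$, and they iterate the construction in \cite{DM2}. (They only ask that $U$
be independent of $\Ac$, but their proof uses it as independent of $\Ac$ and
$X$ together. This is why we introduce $\Gc$.) Their $Y$ comes from a Borel
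selection of optimal transport plans, and they remark that this selection
cannot be made continuous. We ask how regular the dependence of $Y$ on $X$ can
become if exact optimality is given up while exact independence is kept. When
$X$ is an estimated score and $\Ac$ describes a bias to be removed, this is
the question of how much the removal must amplify an error in $X$.

\begin{definition}
A \emph{rule} is a map $T\colon\Bc\to\Ic$ such that $TX=X$ for
$X\in\Bc\cap\Ic$. It is \emph{$\alpha$-H\"older}, $\alpha>0$, if
$\|TX-TX'\|\le K\|X-X'\|^\alpha$ on $\Bc$ for some constant $K$. It has
\emph{accuracy} $\beta\in(0,1]$ if $\|TX-X\|\le K\,d(X)^\beta$ on $\Bc$ for
some constant $K$.
\end{definition}

Accuracy $1$ means that $TX$ is a best approximation up to a constant factor.
Under (U) and (S) and for $p=2$, we prove that the supremum of the H\"older
exponents of rules with accuracy $\beta$ is
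$$
\min\left\{\frac1{\sqrt2},\ \frac{1+\beta}{1+2\beta}\right\}.
$$
Without any requirement of accuracy the supremum is $1/\sqrt2$. For $\beta=1$
it is $2/3$, and the constant factor may be taken as close to $1$ as we like.
The impossibility result is Theorem~\ref{lower}, whose proof can be read at
once. Sections 2 to 5 show that it is sharp, see Theorem~\ref{upper}.

The description of the best approximation by Wasserstein barycenters is also
found in work on fair regression, \cite{CDHOP,LLR}. H\"older estimates for
exact transport maps and barycenters are known when some of the measures have
regular densities, \cite{CDM,DMe,OA}. We make no such assumption. Bogachev and
Popova \cite{BP} and Popova \cite{Po} select plans and maps that are optimal
up to an additive error and depend continuously on a parameter. Uniform
retractions onto a measure algebra are the subject of \cite{PXY}. We know of
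no published result that gives the exponents above.

Our construction solves an entropically regularised problem and then samples
from the solution, with the same randomness for all inputs. This scheme is
used for Lipschitz algorithms in \cite{KY}. Sampling with shared randomness
goes back at least to \cite{KT}, and Li and Anantharam \cite{LA} do it scale
by scale with Poisson processes, as we will. Such samples jump, and a jump on
a set of probability $h$ has $L^2$ norm of order $h^{1/2}$. The main new step
removes the jumps by adding a small noise. The noise is tied to the sampling
mechanism, yet it is independent of the sample, so that independence of $\Ac$
is preserved exactly.

In Sections 2 to 5 we suppose $p\ge2$. The letter $C$ denotes constants that
depend only on $m$, $p$ and the parameters $\gamma,\eta$ introduced later.

\section{Choices without Jumps}

Let $S$ be a countable set. We write $|\cdot|_1$ for the norm of $\ell^1(S)$
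and $e_i$ for its unit vectors. For nonnegative vectors put
$\He(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$. This function is jointly convex
and its square root is a metric.

A \emph{system of clocks} is a family of independent Poisson processes
$E_{i,1}<E_{i,2}<\cdots$, $i\in S$, of rate one. For a finitely supported
probability $q$ on $S$, let $z_1\ge z_2$ be the two largest of the numbers
$q_i/E_{i,k}$. Let $I(q)$ and $J(q)$ be their indices $i$, ties being broken
in a fixed order, and let $V(q)=1-z_2/z_1$. The points $E_{i,k}/q_i$ form a
Poisson process of rate one whose marks $i$ are independent with law $q$.
Hence $I,J,V$ are independent, $I$ and $J$ have law $q$, and $V$ is uniform on
$[0,1]$. For $0<w\le1$ put
$$
\Lambda(q,w)=\min\{1,V(q)/w\}\,e_{I(q)}.
$$

\begin{lemma}\label{clocks}
For finitely supported probabilities $q,q'$ and $w,w'\in(0,1]$,
\begin{align}
\Er|\Lambda(q,w)-\Lambda(q',w)|_1^p
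 &\le C\min\{|q-q'|_1,\ w^{-1}\He(q,q')\},\label{cl1}\\
\|\min\{1,V/w\}-\min\{1,V/w'\}\|&\le p\,|w^{1/p}-w'^{1/p}|.\label{cl2}
\end{align}
\end{lemma}

{\bf Proof} The $i$-th coordinate of $Ve_I$ is $(q_i/E_{i,1}-z_2)^+/z_1$. So
for fixed clocks $\Lambda(\cdot,w)$ is Lipschitz on the simplex over any
finite subset of $S$. Take a smooth path $q_t$ from $q$ to $q'$ with constant
finite support for $0<t<1$, and put $\ell_i=\dot q_{t,i}/q_{t,i}$. For fixed
$t$ there are almost surely no ties and $V\ne w$. Then
$\dot V=(z_2/z_1)(\ell_I-\ell_J)$ and
$$
\Big|\frac{d}{dt}\Lambda(q_t,w)\Big|_1
\le w^{-1}\one_{\{V<w\}}(|\ell_I|+|\ell_J|).
$$
By independence the right side has mean at most $2\sum_i|\dot q_{t,i}|$ and
second moment at most $4w^{-1}\sum_i\dot q_{t,i}^2/q_{t,i}$.

Write $\Delta=|\Lambda(q,w)-\Lambda(q',w)|_1$. Integrating along the segment
from $q$ to $q'$ gives $\Er\Delta\le2|q-q'|_1$. Next let $\sqrt{q_t}$ run at
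constant speed along the shortest arc of the unit sphere, of length
$\theta\le\pi/2$. Then $\sum_i\dot q_{t,i}^2/q_{t,i}=4\theta^2\le C\He(q,q')$,
so $\Er\Delta^2\le Cw^{-1}\He(q,q')$. As $\Delta\le2$ and $p\ge2$, this proves
\eqref{cl1}.

If $w\le w'$, the difference in \eqref{cl2} is at most
$(1-w/w')\one_{\{V<w'\}}$. It remains to use
$1-w/w'\le p(1-(w/w')^{1/p})$.\hfill$\Box$

The choice $I$ changes only when $V=0$. The next lemma provides a noise that
cancels the choice at that moment, although its law does not depend on the
choice.

\begin{lemma}\label{noise}
There are a constant $M=M(m)\ge2$, a finite dimensional random vector $\xi$
and a Borel function $H(u,t,\xi)\in\Rr^m$, defined for $|u|\le1$ and
$t\in[0,1]$, such that
\begin{enumerate}
\item $|H|\le M$, and $H$ is $M$-Lipschitz in $u$ and in $t$;
\item $H(u,1,\xi)=0$ and $u+H(u,0,\xi)=H(0,0,\xi)$;
\item if $t$ is uniform on $[0,1]$ and independent of $\xi$, the law of
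$H(u,t,\xi)$ does not depend on $u$.
\end{enumerate}
\end{lemma}

{\bf Proof} For $m=1$ we can take the first coordinate of the function for
$m=2$ at $(u,0)$. So let $m\ge2$. Let $\xi=(\Theta,a,b)$ have independent
components, with $\Theta$ uniform on the unit sphere and $a,b$ uniform on
$(0,1)$. Put
$$
F(s)=\int_0^1\min\{1,se^{-\sigma}\}\,d\sigma,\qquad
Z(\sigma)=F(e^\sigma a)^{1/m}\,\Theta .
$$
If $\sigma$ is uniform on $[0,1]$ and independent of $(\Theta,a)$, then $F$ is
the distribution function of $e^\sigma a$, and $Z(\sigma)$ is uniform on the
unit ball. Since $F$ is concave and increasing with $F(0)=0$, the function
$\sigma\mapsto\log F(e^\sigma a)$ is $1$-Lipschitz. Hence so is $Z$. Moreover
$|Z(0)|\le\rho_0:=(1-1/e)^{1/m}<1$.

Choose $\rho$ with $\rho\rho_0+2\le\rho$. Choose a smooth function $\zeta$,
compactly supported in $\{|z|<\rho\}$ and equal to $1$ near
$\{|z|\le\rho\rho_0+1\}$. The vector field with coordinates
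$$
\frac1{m-1}\sum_k\partial_k\big[\zeta(z)(z_iu_k-u_iz_k)\big],
\qquad i=1,\dots,m,
$$
is divergence free by antisymmetry, and it equals $-u$ on
$\{|z|\le\rho\rho_0+1\}$. Its flow at time one, $\Psi_u$, is smooth in $(u,z)$
and preserves the uniform law on $\{|z|\le\rho\}$. It satisfies
$\Psi_u(z)=z-u$ for $|z|\le\rho\rho_0$. Define
\begin{align*}
\sigma(t)&=1-\big|1-2\min\{2t,b\}\big|,\\
H(u,t,\xi)&=\min\{1,2-2t\}\ \Psi_u\big(\rho Z(\sigma(t))\big).
\end{align*}
The first property is clear, and the second follows from $\sigma(0)=0$.

Let $t$ be uniform. Given the event $t\le1/2$, the variable $\min\{2t,b\}$ has
density $2(1-s)$, so its fold $\sigma(t)$ is uniform. For each fixed $t>1/2$,
$\sigma(t)=1-|1-2b|$ is uniform too. In both cases
$\Psi_u(\rho Z(\sigma(t)))$ is uniform on $\{|z|\le\rho\}$, whatever $u$ is.
This gives the third property.\hfill$\Box$

\section{Stable Realisation of Measures}

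Put $r_j=12(4M)^{-j}$ for $j\ge0$. For $n\ge2$ we have $r_n<1$, and we fix an
$r_n$-net $\Gamma_n$ of the closed unit ball, contained in that ball, with at
most $(3/r_n)^m$ points. Let $\Gamma=\bigcup_n\Gamma_n$ and
$S=\Gamma\cup\{*\}$.

A \emph{plan} is a finitely supported probability $g$ on
$\{0,1,2,\dots\}\times\Gamma$. We call $j$ the level and $y$ the target of the
pair $(j,y)$. The plan has \emph{depth} at most $n$ if it only charges levels
$j\le n$. It is \emph{based at} $x$ if $g(j,y)>0$ implies $|y-x|\le r_j/2$.
Define vectors $g_j$ on $S$ by
$$
g_j(y)=g(j,y)\quad(y\in\Gamma),\qquad
g_j(*)=\sum_{i>j}\sum_{y\in\Gamma}g(i,y).
$$
The symbol $*$ stands for passing to the next level. The size of a plan and
the discrepancy of two plans are
$$
\Cc(g)=\sum_j\sum_{y\in\Gamma}r_j^p\,g(j,y),\qquad
\Ec(g,g')=\sum_jr_j^p\He(g_j,g_j').
$$
Again $\Ec$ is jointly convex and $\sqrt{\Ec}$ is a metric.

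\begin{lemma}\label{plans}
For any two plans,
\begin{equation}\label{tv}
\sum_jr_j^p|g_j-g_j'|_1\le C\sqrt{\Ec(g,g')\,(\Cc(g)+\Cc(g'))}.
\end{equation}
If $g=\sum_kf_kg^k$ and $g'=\sum_kf_k'g^k$ are finite convex combinations of
the same plans $g^k$, then
\begin{equation}\label{mix}
\Ec(g,g')\le17\sum_k\big(\Cc(g^k)+\Cc(g)\big)
\big(\sqrt{f_k}-\sqrt{f_k'}\big)^2 .
\end{equation}
\end{lemma}

{\bf Proof} The number $1-g_j(*)$ is the mass of the levels $i\le j$, and
$\sum_{j\ge i}r_j^p\le2r_i^p$. So the left side of \eqref{tv} is at most
$3\sum_{j,y}r_j^p|g(j,y)-g'(j,y)|$, and Cauchy--Schwarz gives \eqref{tv}.

Put $\Delta_k=(\sqrt{f_k}-\sqrt{f_k'})^2$. For $a_k\ge0$ the triangle
inequality in $\ell^2$ gives
$$
\Big(\big(\textstyle\sum_kf_ka_k\big)^{1/2}
-\big(\sum_kf_k'a_k\big)^{1/2}\Big)^2\le\sum_ka_k\Delta_k .
$$
Hence the coordinates in $\Gamma$ contribute at most
$\sum_k\Cc(g^k)\Delta_k$ to $\Ec(g,g')$. The coordinates $*$ at the levels
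with $r_j^p\le2\Cc(g)$ contribute at most $4\Cc(g)\sum_k\Delta_k$. At any
other level put $a=g_j(*)$ and $a'=g_j'(*)$. Then
$1-a\le\Cc(g)/r_j^p\le1/2$, so
\begin{align*}
(\sqrt a-\sqrt{a'})^2\le2(a-a')^2&\le8(\sqrt{1-a}-\sqrt{1-a'})^2\\
&\le8\sum_k(1-g^k_j(*))\Delta_k .
\end{align*}
Finally $\sum_jr_j^p(1-g_j^k(*))\le2\Cc(g^k)$.\hfill$\Box$

The next theorem takes the place that the Blackwell--Dubins theorem has in
\cite{DM}.

\begin{theorem}\label{lift}
There is a Borel function $Y(x,g,\delta,u)\in\Rr^m$, defined for $|x|\le1$,
plans $g$ based at $x$, $0<\delta\le1$ and $u\in[0,1]$, with the following
properties when $U$ is uniform.
\begin{enumerate}
\item $Y=Y(x,g,\delta,U)$ has the law of $y+N$, where $y$ is a target drawn
from $g$ and $N$ is independent of $y$. The law of $N$ depends only on
$\delta$, and $\|N\|\le\delta$.
\item If $Y'=Y(x',g',\delta',U)$ and both plans have depth at most $n$, then,
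with $\Ec=\Ec(g,g')$,
\begin{align*}
\|Y-Y'\|^p\le{}&C\big(|x-x'|^p+|\delta-\delta'|^p\big)\\
&+C(n+2)^{3p-1}\min\Big\{\sqrt{\Ec\,(\Cc(g)+\Cc(g'))},\ \delta^{-p}\Ec\Big\}.
\end{align*}
\end{enumerate}
\end{theorem}

{\bf Proof} From $U$ we produce, for each $j\ge0$, a system of clocks, two
copies $\xi_j,\tilde\xi_j$ of $\xi$ and a uniform variable $\tilde V_j$, all
independent. Define
\begin{gather*}
w_j^{1/p}=(j+2)^{-2}\min\{1,\delta/(Mr_j)\},\\
\nu_j=r_jH\big(0,\min\{1,\tilde V_j/w_j\},\tilde\xi_j\big),\qquad
N_j=\sum_{i\ge j}\nu_i .
\end{gather*}
Then $\sum_jw_j\le1$, $|N_{j+1}|\le2Mr_{j+1}=r_j/2$, and
$\|N_0\|\le\sum_jMr_jw_j^{1/p}\le\delta$.

Let $b_j=|g_j|_1$ be the mass of the levels $\ge j$. For the finitely many $j$
with $b_j>0$ put $q_j=g_j/b_j$. With the clocks of level $j$ form
$I_j=I(q_j)$, $V_j=V(q_j)$ and $\lambda_j=\min\{1,V_j/w_j\}$. At the last such
level $I_j\ne*$. Working back from there to level $0$, put
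$$
v_j=\begin{cases}I_j-x+N_{j+1}&\text{if }I_j\in\Gamma,\\
D_{j+1}&\text{if }I_j=*,\end{cases}
\qquad D_j=v_j+r_jH(v_j/r_j,\lambda_j,\xi_j).
$$
This is well defined because $|v_j|\le r_j$. In the first case we use that $g$
is based at $x$, and in the second that $|D_{j+1}|\le(1+M)r_{j+1}\le r_j$. We
set $Y=x+D_0$.

We claim that $x+D_j$ has the law of $y+N_j$, where $y$ is independent of
$N_j$ and is drawn from $g$ conditioned on the levels $\ge j$. The variable
$I_j$ has law $q_j$ and is independent of $(D_{j+1},N_{j+1})$. So by backward
induction $x+v_j$ has the law of $y+N_{j+1}$. The variables
$\lambda_j,\xi_j,v_j$ are independent, since $V_j$ is independent of $I_j$.
Further, $\lambda_j$ is uniform on an event of probability $w_j$ and equals
$1$ elsewhere. By Lemma~\ref{noise} the conditional law of $D_j-v_j$ given
$v_j$ is therefore the law of $\nu_j$. This proves the claim, and the first
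assertion with $N=N_0$.

For the second assertion, primes denote the objects built from
$(x',g',\delta')$. For $b_j,b_j'>0$ put
$$
\Delta_j=|\Lambda(q_j,w_j)-\Lambda(q_j',w_j')|_1 .
$$
This is $|\lambda_j-\lambda_j'|$ if $I_j=I_j'$, and $\lambda_j+\lambda_j'$
otherwise. Let $A_j=1+M\one_{\{V_j<w_j\}}$ if $b_j>0$, and $A_j=1$ if $b_j=0$.
If $I_j=I_j'$, Lemma~\ref{noise} gives
$$
|D_j-D_j'|\le A_j|v_j-v_j'|+Mr_j\Delta_j .
$$
If $I_j\ne I_j'$, we compare both $D_j$ and $D_j'$ with $r_jH(0,0,\xi_j)$ and
get $|D_j-D_j'|\le Mr_j\Delta_j$. We apply these bounds from level $0$ until
the first level where $(I_j,I_j')\ne(*,*)$. With $\Pi_j=\prod_{i<j}A_i$ and
$W=\sum_i|\nu_i-\nu_i'|$, the result is
$$
|D_0-D_0'|\le\Pi_{n+1}(|x-x'|+W)
+M\sum_{j:\,b_j,b_j'>0}\one_{\{I_0=\dots=I_{j-1}=*\}}\,\Pi_j\,r_j\Delta_j .
$$

We have $\Er\,\Pi_j^p\le\exp((1+M)^p\sum_iw_i)\le C$. The variable $W$ is
independent of $\Pi_{n+1}$. Since
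$M\sum_jr_j|w_j^{1/p}-w_j'^{1/p}|\le|\delta-\delta'|$, \eqref{cl2} gives
$\|W\|\le p|\delta-\delta'|$. In the $j$-th term of the sum, the indicator,
$\Pi_j$ and $\Delta_j$ are independent, and the indicator has mean $b_j$. So
this term has norm at most $Cr_jb_j^{1/p}\|\Delta_j\|$.

For nonzero vectors in any normed space,
$|a|\,\big|a/|a|-a'/|a'|\big|\le2|a-a'|$. Used in $\ell^1$ and in $\ell^2$,
this gives
$$
b_j|q_j-q_j'|_1\le2|g_j-g_j'|_1,\qquad b_j\He(q_j,q_j')\le4\He(g_j,g_j').
$$
Lemma~\ref{clocks} now yields
\begin{align*}
\|Y-Y'\|\le{}&C(|x-x'|+|\delta-\delta'|)\\
&+C\sum_{j\le n}
\Big(r_j^p\min\{|g_j-g_j'|_1,\ w_j^{-1}\He(g_j,g_j')\}\Big)^{1/p}.
\end{align*}
We take $p$-th powers, which costs a factor $(n+1)^{p-1}$ in the sum. We
conclude by \eqref{tv} and $w_j^{-1}\le C(n+2)^{2p}\delta^{-p}$.\hfill$\Box$

\section{A Regularised Transport Problem}

Let $\varphi(t)$ equal $1$ on $[0,1/4]$, $\sin^2(2\pi t)$ on $[1/4,1/2]$, and
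$0$ for $t\ge1/2$. Both $\sqrt\varphi$ and $\sqrt{1-\varphi}$ are Lipschitz.
For $0<t\le3$ and $j\ge0$ put
$$
\chi_j(t)=\varphi(t/r_j)-\varphi(t/r_{j+1})
=\varphi(t/r_j)\big(1-\varphi(t/r_{j+1})\big).
$$
Then $\sum_j\chi_j=1$, the function $\sqrt{\chi_j}$ is $C/r_j$-Lipschitz, and
\begin{equation}\label{supp}
\chi_j(t)>0\quad\text{implies}\quad 2t<r_j<16Mt .
\end{equation}
A $\Gc$-measurable random plan $g$ is called \emph{balanced} if
$\Er[\sum_jg(j,y)\mid\Ac]$ is constant for every $y\in\Gamma$.

\begin{theorem}\label{reg}
Let $0<\gamma\le1/2$, $n\ge2$ and $\tau=r_n$. To each $X\in\Bc$ we can assign
a balanced random plan $g_X^n$, based at $X$, of depth at most $n$ and with
targets in $\Gamma_n$, such that for $X,X'\in\Bc$ and $h=\|X-X'\|$,
\begin{align}
\Er\sum_{j,y}|y-X|^pg_X^n(j,y)&\le(d(X)+5\tau)^p/(1-\gamma),\label{r1}\\
\Er\,\Cc(g_X^n)&\le C(d(X)+\tau)^p,\label{r2}\\
\Er\,\Ec(g_X^n,g_{X'}^n)&\le Cn^6h^2(d(X)+h+\tau)^{p-2}.\label{r3}
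\end{align}
\end{theorem}

{\bf Proof} Let $\Sigma$ be the set of probability vectors on $\Gamma_n$ whose
entries are all at least $\tau^p/|\Gamma_n|$. Let $\Kc$ be the set of
$\Gc$-measurable $f\colon\Omega\to\Sigma$ for which $\Er[f\mid\Ac]$ is
constant. This is a closed bounded convex subset of $L^2$, and it does not
depend on $X$. Put
$$
L=1+\log(|\Gamma_n|/\tau^p)\le Cn,\qquad
\kappa=\frac{\gamma}{2L},\qquad\kappa'=\frac{\kappa}{4L^2},
$$
and for $|x|\le1$ and $f\in\Sigma$,
\begin{gather*}
c_x(y)=(|x-y|+\tau)^p,\qquad s_x(f)=\sum_yc_x(y)f_y,\\
G_y(f)=f_y\Big(1+\kappa\log f_y+\kappa'\sum_{y'}f_{y'}\log f_{y'}\Big),\\
\Phi_x(f)=\sum_yc_x(y)G_y(f).
\end{gather*}
On $\Sigma$ we have $|\log f_y|\le L-1$, so $(1-\gamma)s_x\le\Phi_x\le s_x$.

The second derivative of $\Phi_x$ at $f$ in the direction $z$ is
$$
\kappa Q_1+\kappa'Q_2
+2\kappa'\Big(\sum_yc_x(y)z_y\Big)\Big(\sum_y(1+\log f_y)z_y\Big),
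$$
where $Q_1=\sum_yc_x(y)z_y^2/f_y$ and $Q_2=s_x(f)\sum_yz_y^2/f_y$. By
Cauchy--Schwarz the last term has modulus at most
$2\kappa'L\sqrt{Q_1Q_2}\le(\kappa Q_1+\kappa'Q_2)/2$. Hence
\begin{equation}\label{hess}
\Phi_x''(f)[z,z]\ge\frac{\kappa'}2\sum_y\big(c_x(y)+s_x(f)\big)
\frac{z_y^2}{f_y}.
\end{equation}
So $f\mapsto\Er\,\Phi_X(f)$ is continuous and strictly convex on $\Kc$. It has
a unique minimiser $f_X$.

We first bound its cost. Take $Z\in\Ic$, project it on the unit ball and round
it to a nearest point $\hat Z\in\Gamma_n$, breaking ties in a fixed order.
Then $\hat Z\in\Ic$ and $\|X-\hat Z\|\le\|X-Z\|+\tau$. The vector
$$
f_y=(1-\tau^p)\,\Pr[\hat Z=y\mid\Gc]+\tau^p/|\Gamma_n|
$$
belongs to $\Kc$, and
$\Er s_X(f)\le(\|X-Z\|+2\tau)^p+(3\tau)^p\le(\|X-Z\|+5\tau)^p$. Therefore
\begin{equation}\label{cost}
\Er s_X(f_X)\le(d(X)+5\tau)^p/(1-\gamma).
\end{equation}

Next we compare $f=f_X$ and $f'=f_{X'}$. Write $z=f'-f$, $\bar f=f+f'$,
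$\bar c=c_X+c_{X'}$, and
$$
\bar s=\sum_y\bar c(y)\bar f_y,\qquad
Q=\sum_y(\bar c(y)+\bar s)\,z_y^2/\bar f_y .
$$
By \eqref{cost}, Minkowski's inequality and $d(X')\le d(X)+h$,
\begin{equation}\label{sbar}
\Er\bar s\le C(d(X)+h+\tau)^p .
\end{equation}
Expand $\Er\,\Phi_X$ from $f$ to $f'$, and $\Er\,\Phi_{X'}$ from $f'$ to $f$,
by Taylor's formula. The first order terms are nonnegative by minimality. For
the remainders we use \eqref{hess}, together with
$\min\{t,1-t\}\bar f\le f+tz\le\bar f$ and
$\int_0^1(1-t)\min\{t,1-t\}\,dt=1/8$. Adding the two expansions gives
\begin{equation}\label{mono}
\frac{\kappa'}{16}\,\Er Q\le
\Er\sum_y\big(c_X(y)-c_{X'}(y)\big)\big(G_y(f')-G_y(f)\big).
\end{equation}
On the right side we have
$$
|c_X-c_{X'}|\le p|X-X'|\,\bar c^{\,1-1/p},\qquad
|G_y(f')-G_y(f)|\le2|z_y|+f_y|z|_1 .
$$
Since $\sum_y\bar f_y=2$ and $p\ge2$, H\"older's inequality gives
\begin{gather*}
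\sum_y\bar c(y)^{1-1/p}|z_y|
\le\Big(Q\sum_y\bar c(y)^{1-2/p}\bar f_y\Big)^{1/2}
\le\sqrt{2Q}\ \bar s^{\,1/2-1/p},\\
|z|_1\sum_y\bar c(y)^{1-1/p}f_y\le\sqrt{2Q/\bar s}\ \bar s^{\,1-1/p}
=\sqrt{2Q}\ \bar s^{\,1/2-1/p}.
\end{gather*}
Thus the right side of \eqref{mono} is at most
$5ph\,(\Er\bar s)^{1/2-1/p}(\Er Q)^{1/2}$. As $1/\kappa'\le Cn^3$, we obtain
\begin{equation}\label{Q}
\Er Q\le Cn^6h^2(\Er\bar s)^{1-2/p}.
\end{equation}

It remains to attach levels to the targets. For $y\in\Gamma_n$ let $g^{x,y}$
be the plan with the single target $y$ that gives mass $\chi_j(t)$ to level
$j$, where $t=|x-y|+\tau$. By \eqref{supp} it is based at $x$, it has depth at
most $n$, and $\Cc(g^{x,y})\le Cc_x(y)$. Put
$$
g_X^n=\sum_y(f_X)_y\,g^{X,y}.
$$
This plan is balanced, and \eqref{r1} and \eqref{r2} follow from
\eqref{cost}.

Let $t'=|x'-y|+\tau$. The only possibly nonzero entries of $g_j^{x,y}$ are
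$\chi_j(t)$ and $\varphi(t/r_{j+1})$, and their square roots are
$C/r_j$-Lipschitz in $t$. Moreover $g_j^{x,y}=g_j^{x',y}$ when $j\ge n$ or
$r_j\ge16M\max\{t,t'\}$. Hence
$$
\Ec(g^{x,y},g^{x',y})\le Cn\,|x-x'|^2\max\{t,t'\}^{p-2}.
$$
We pass from $g_X^n$ to $\sum_yf_y'g^{X,y}$ by \eqref{mix}, and from there to
$g_{X'}^n$ by joint convexity. This gives
$$
\Ec(g_X^n,g_{X'}^n)\le CQ+Cn\,|X-X'|^2\,\bar s^{\,1-2/p}.
$$
Now \eqref{r3} follows from H\"older's inequality, \eqref{Q} and
\eqref{sbar}.\hfill$\Box$

\section{The Construction of the Rule}

Two scales enter the construction. The transport problem is regularised at the
scale $d(X)$. The noise is added at the scale $d(X)^\beta$, which is the
largest that the required accuracy allows.

\begin{theorem}\label{upper}
Assume {\rm(U)}. Let $2\le p<\infty$, $0<\eta\le1$ and
$$
\max\{1/\sqrt p,\ 1-2/p\}\le\beta\le1,\qquad
\alpha=\frac{1+\beta}{1+p\beta}.
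$$
There is a rule $T$ such that for all $X,X'\in\Bc$ with $h=\|X-X'\|>0$,
$$
\|TX-X\|\le d(X)+\eta\,d(X)^\beta,\qquad
\|TX-TX'\|\le Ch^\alpha\log^6(4/h).
$$
The constant $C$ depends only on $m$, $p$ and $\eta$.
\end{theorem}

{\bf Proof} Choose $\gamma\in(0,1/2]$ with $16M\gamma\le r_1$ and
$(1+80M\gamma)/(1-\gamma)\le1+\eta/2$. If $d(X)=0$ then $X\in\Ic$, and we put
$TX=X$. Otherwise we put
\begin{gather*}
g_X=\sum_n\chi_n(\gamma d(X))\,g_X^n,\qquad
\delta_X=\tfrac12\eta\,d(X)^\beta,\\
TX=Y(X,g_X,\delta_X,U).
\end{gather*}
By \eqref{supp} the sum only involves $n$ with
$2\gamma d(X)<r_n<16M\gamma d(X)$, and these satisfy $n\ge2$. The plan $g_X$
is balanced and based at $X$, and $\delta_X$ is not random.

Since $U$ is independent of $\Gc$, Theorem~\ref{lift} applies conditionally on
$\Gc$. For a bounded Borel function $\psi$ it gives
$$
\Er[\psi(TX)\mid\Gc]=\sum_{j,y}g_X(j,y)\,\Er\psi(y+N).
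$$
The conditional expectation of this finite sum given $\Ac$ is constant. So
$TX\in\Ic$ and $T$ is a rule. By Minkowski's inequality, \eqref{r1} and the
choice of $\gamma$,
$$
\|TX-X\|\le(1+\eta/2)\,d(X)+\delta_X\le d(X)+\eta\,d(X)^\beta .
$$

For the second estimate we may suppose $d:=d(X)\ge d(X')$. Note that $h\le2$,
and that $\alpha\le\beta$ because $p\beta^2\ge1$. If $h>d/2$, then
$$
\|TX-TX'\|\le h+4d^\beta\le Ch^\alpha .
$$
So let $h\le d/2$, whence $d(X')\ge d/2$, and write $\ell=\log(4/h)$. Every
$n$ that occurs in $g_X$ or $g_{X'}$ satisfies $\gamma d<r_n<16M\gamma d$.
There are at most two such $n$, and they are at most $C\ell$. For each of them
$$
\Big|\sqrt{\chi_n(\gamma d(X))}-\sqrt{\chi_n(\gamma d(X'))}\Big|\le Ch/d .
$$
We change the weights in $g_X$ using \eqref{mix} and \eqref{r2}. Then we
change the plans $g_X^n$ using joint convexity and \eqref{r3}. We find
$$
\Er\,\Ec(g_X,g_{X'})\le C\ell^6h^2d^{p-2},\qquad
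\Er[\Cc(g_X)+\Cc(g_{X'})]\le Cd^p .
$$
Also $|\delta_X-\delta_{X'}|\le h^\beta$. We apply the second part of
Theorem~\ref{lift} conditionally on $\Gc$, take expectations and use
Cauchy--Schwarz:
$$
\|TX-TX'\|^p\le Ch^{p\beta}
+C\ell^{3p+5}\min\{hd^{p-1},\ h^2d^{p-2-p\beta}\}.
$$
The number $\theta=(p-1)/(1+p\beta)$ lies in $[0,1]$, because
$\beta\ge1-2/p$. The minimum is therefore at most
$$
(hd^{p-1})^{1-\theta}(h^2d^{p-2-p\beta})^\theta=h^{1+\theta}=h^{p\alpha}.
$$
Since $3p+5\le6p$, the proof is complete.\hfill$\Box$

\begin{remark}{\rm Composing $TX$ with the projection on the unit ball of
$\Rr^m$ preserves all the assertions. So we may also require $|TX|\le1$.}
\end{remark}

\section{A case with one independent sign}

We now allow any $p\in[1,\infty)$ and assume (S). Let $R\in\Bc$ be independent
of $\Ac$ and take the values $\pm(1,0,\dots,0)$ with probability $1/2$ each.
For $A\in\Ac$ with $0<\Pr[A]=\varepsilon^p\le1/2$ put
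$$
X_t=R\,(\one_{A^c}+t\one_A),\qquad-1\le t\le1 .
$$
Both $X_1$ and $X_{-1}$ belong to $\Ic$: a fair sign stays independent of
$\Ac$ when it is reversed on a set of $\Ac$. This observation comes from the
last section of \cite{DM}. We have $\|X_s-X_t\|=\varepsilon|s-t|$, and hence
$d(X_t)\le\varepsilon$.

\begin{remark}{\rm For $p=2$ this segment already shows that an exactly
optimal rule is discontinuous. Put $a_t=\Er|X_t|$. As $|X_t|$ is
$\Ac$-measurable, every $Y\in\Ic$ satisfies
$\Er[X_t\cdot Y]\le a_t\Er|Y|\le a_t\|Y\|$. The cases of equality show that
the unique best approximation of $X_t$ is $a_tX_1$ for $t>0$ and $a_tX_{-1}$
for $t<0$.}
\end{remark}

The obstruction for a general rule is the following. On $A^c$ the output must
stay near $\pm1$. By independence it then rarely takes intermediate values on
$A$. But on $A$ it has to change sign, so it must do so abruptly.

\begin{lemma}\label{cross}
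Let $T$ be a rule and $n\ge1$ an integer, and suppose that
$\|TX_t-X_t\|^p\le2^{-p-2}/n$ for all $t\in[-1,1]$. Then there are $s,t$ with
$$
\|X_s-X_t\|=2\varepsilon/n,\qquad
\|TX_s-TX_t\|\ge\varepsilon\,(2n)^{-1/p}.
$$
\end{lemma}

{\bf Proof} For $k=0,\dots,n$ let $t_k=-1+2k/n$. Let $Y_k$ be the first
coordinate of $TX_{t_k}$ and let $B_k=\{|Y_k|<1/2\}$. The event $B_k$ is
independent of $A$. On $B_k\cap A^c$ we have $|TX_{t_k}-X_{t_k}|\ge1/2$. Hence
$2^{-p}\,\Pr[B_k]/2\le2^{-p-2}/n$, that is, $\Pr[B_k]\le1/(2n)$.

Since $T$ fixes $X_{\pm1}$, the events $B_0$ and $B_n$ are null, and
$Y_0=-Y_n$ on $A$. By independence again, $A\setminus\bigcup_kB_k$ has
probability at least $\varepsilon^p/2$. On this set the sequence
$Y_0,\dots,Y_n$ changes sign without entering $(-1/2,1/2)$, so one of its
steps has size at least $1$. Therefore
$$
\sum_{k=1}^n\Er|Y_k-Y_{k-1}|^p\ge\varepsilon^p/2,
$$
and we take the largest term.\hfill$\Box$

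\begin{theorem}\label{lower}
Assume {\rm(S)} and let $1\le p<\infty$. Every $\alpha$-H\"older rule
satisfies $\alpha\le1/\sqrt p$. If it also has accuracy $\beta$, then
$\alpha\le(1+\beta)/(1+p\beta)$.
\end{theorem}

{\bf Proof} Suppose that for some $b\in(0,1]$ and $K>0$ we have
$\sup_t\|TX_t-X_t\|\le K\varepsilon^b$ for all the sets $A$ above. For small
$\varepsilon$, Lemma~\ref{cross} applies with
$n=\lfloor2^{-p-2}K^{-p}\varepsilon^{-pb}\rfloor$, which is of order
$\varepsilon^{-pb}$. The H\"older condition then gives
$$
\varepsilon^{1+b}\le K'\varepsilon^{\alpha(1+pb)},
$$
where $K'$ does not depend on $A$. By (S) we can let $\varepsilon\to0$, so
\begin{equation}\label{ab}
\alpha(1+pb)\le1+b .
\end{equation}
If $T$ has accuracy $\beta$, we may take $b=\beta$, because
$d(X_t)\le\varepsilon$. This is the second assertion.

In general, $X_t$ is within distance $\varepsilon$ of one of the fixed points
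$X_{\pm1}$. The H\"older condition itself therefore allows
$b=\min\{\alpha,1\}$. Then \eqref{ab} forces $\alpha\le1$. So $b=\alpha$, and
\eqref{ab} reads $p\alpha^2\le1$.\hfill$\Box$

\begin{theorem}
Assume {\rm(U)} and {\rm(S)}, and let $m\ge1$.
\begin{enumerate}
\item For $2\le p<\infty$, the supremum of the H\"older exponents of rules
with accuracy $1$ is $2/(p+1)$. It is the same for the rules with
$\|TX-X\|\le(1+\eta)d(X)$, for any fixed $\eta>0$.
\item For $2\le p\le4$, the supremum of the H\"older exponents of all rules is
$1/\sqrt p$. For the rules with accuracy $\beta\in(0,1]$ it is
$\min\{1/\sqrt p,\ (1+\beta)/(1+p\beta)\}$.
\end{enumerate}
\end{theorem}

{\bf Proof} Theorem~\ref{lower} shows that these values cannot be exceeded.
Theorem~\ref{upper} with $\beta=1$ then gives the first assertion. For
$2\le p\le4$ we have $1-2/p\le1/\sqrt p$, so Theorem~\ref{upper} applies to
every $\beta\in[1/\sqrt p,1]$. At $\beta=1/\sqrt p$ it gives
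$\alpha=1/\sqrt p$. Since $d\le1$, that rule also has every smaller
accuracy.\hfill$\Box$

\begin{remark}{\rm We have not decided whether the logarithm in
Theorem~\ref{upper} can be removed, that is, whether the suprema are attained.
Nor do we prove that Theorem~\ref{lower} is sharp for $p<2$, or that the bound
$1/\sqrt p$ is sharp for $p>4$. The construction uses both the bound $|X|\le1$
and the variable $U$. Theorem~\ref{lower} holds whether or not a rule uses
auxiliary randomness, and by restriction it applies to maps defined on all of
$L^p(\Gc)$.}
\end{remark}

\end{document}
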